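# ON THE SIMULTANEOUS APPROXIMATION OF FAMILIES OF EXTREMAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Budak–Berkovich criterion for convergence of optimal values is extended to families of functionals that depend affinely on a parameter and satisfy a growth condition. The parameter ranges over a convex subset Λ of a dual Banach space. The passages between the original and the approximating problems can be chosen independently of the parameter if Λ is Lindelöf for uniform convergence on bounded countable sets. For nonconvex problems these passages take values in finite mixtures. For weak\* σ-compact Λ the Lindelöf condition is also necessary. In particular, the criterion is valid for the class of all linear perturbations on a Banach space exactly when the space is Asplund.

---

This note is concerned with conditions under which a whole family of extremal problems is approximated in optimal value, and with their use in regularization. For a single problem, Budak and Berkovich ([1], Theorem 1; see also [2]) showed that the values converge exactly when there are mappings $P_n,Q_n$ between the two problems that asymptotically do not increase the functional. The mappings obtained there depend on the functional. Regularization, however, needs mappings that serve several functionals at once, and in [1] this is a further hypothesis (A.9, A.10). We show when it follows from convergence of the values alone (Theorem 1), and we prove converses (Theorems 3–5).

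The closest results known to us concern linear perturbations of equicoercive convex problems and are stated in terms of weak or weak\* Γ-convergence. They are classical in separable reflexive spaces ([3, 4]). For duals of weakly compactly generated spaces they are due to Fitzpatrick and Lewis ([5], sets) and to Correa, Pérez-Aros and Santander ([6], functions). Our criterion needs no convexity, compactness or topology on the admissible sets, and it applies in spaces where Γ-convergence does not determine the limit of the values (Remark 2).

Several ideas are borrowed. Obtaining mixtures from a minimax argument goes back to Le Cam's randomization criterion ([7]). Correcting a sequence by a weak\* null sequence occurs in Veech's proof of Sobczyk's theorem ([8]). The topology γ below comes from [9, 10], and the tree in Theorem 3 is a variant of Stegall's ([11]).

Let $Z$ be a real Banach space and $\Lambda\subset Z^*$ a nonempty convex set. By *data* we mean nonempty sets $\Delta,\Delta_n$, real functionals $I,I_n$ on them, and mappings $G:\Delta\to Z$, $G_n:\Delta_n\to Z$, $n=1,2,\dots$ For $\lambda\in\Lambda$ put

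$$I^\lambda=I+\langle\lambda,G\rangle,\quad I_n^\lambda=I_n+\langle\lambda,G_n\rangle,\quad V(\lambda)=\inf_\Delta I^\lambda,\quad V_n(\lambda)=\inf_{\Delta_n}I_n^\lambda .$$

We always assume that for each $\lambda\in\Lambda$ the value $V(\lambda)$ is finite and there are constants $a\ge0$ and $b$, independent of $n$, with

$$\|G\|\le aI^\lambda+b\ \text{ on }\Delta,\qquad \|G_n\|\le aI_n^\lambda+b\ \text{ on }\Delta_n. \tag{1}$$

For uniformly bounded $G,G_n$ one can take $a=0$.

**Definition 1.** The data are *approximating on* $\Lambda$ if $V_n(\lambda)\to V(\lambda)$ for every $\lambda\in\Lambda$. No uniformity in $\lambda$ is required.

Let $\widehat\Delta,\widehat\Delta_n$ be the sets of *mixtures*, that is, finitely supported probability measures on $\Delta,\Delta_n$. Extend $I,G,I_n,G_n$ to mixtures by averaging. This preserves the optimal values and (1). Call a sequence $u_n\in\Delta_n$ *moderate* if $\sup_n I_n(u_n)<\infty$ and $\sup_n\|G_n(u_n)\|<\infty$.

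**Definition 2.** The topology $\gamma$ on $Z^*$ is that of uniform convergence on bounded countable subsets of $Z$. The set $\Lambda$ is *γ-Lindelöf* if each of its γ-open covers has a countable subcover.

Every norm-separable set is γ-Lindelöf. By the basic theorem of [10], a weak\* compact subset of $Z^*$ is γ-Lindelöf if and only if its restriction to every separable subspace $Y\subset Z$ is norm-separable in $Y^*$. The same therefore holds for weak\* σ-compact sets. In particular, all such sets are γ-Lindelöf when $Z$ is an Asplund space, i.e. when every separable subspace of $Z$ has a separable dual.

**Theorem 1.** *Let $\Lambda$ be γ-Lindelöf. The data are approximating on $\Lambda$ if and only if the following two conditions hold.*

B.1. *For every moderate sequence $\{u_n\}$ there are $\mu_n\in\widehat\Delta$ such that*
$$\limsup_{n\to\infty}\{I^\lambda(\mu_n)-I_n^\lambda(u_n)\}\le0\quad\text{for all }\lambda\in\Lambda. \tag{2}$$

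B.2. *There are mappings $Q_n:\Delta\to\widehat\Delta_n$ such that, for every $u\in\Delta$,*
$$\limsup_{n\to\infty}\{I_n^\lambda(Q_nu)-I^\lambda(u)\}\le0\quad\text{for all }\lambda\in\Lambda. \tag{3}$$

*If $\Lambda$ is norm-separable, B.1 may be replaced by the stronger condition*

B.3. *There are mappings $P_n:\Delta_n\to\widehat\Delta$ such that (2) holds with $\mu_n=P_nu_n$ for every moderate sequence.*

*Sufficiency holds for every convex $\Lambda$.*

For the proof, regard $z=(\beta,x)\in\mathbb R\times Z$ as the affine function $z(\lambda)=\beta+\langle\lambda,x\rangle$, with *linear part* $x$. Call a sequence of nonempty convex sets $C_n\subset\mathbb R\times Z$ *regular* if:

(i) $\limsup_n\inf_{z\in C_n}z(\lambda)\le0$ for every $\lambda\in\Lambda$;

(ii) whenever $z_n\in C_n$ and $\sup_nz_n(\lambda)<\infty$ for some $\lambda\in\Lambda$, the linear parts of the $z_n$ are bounded.

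For a regular sequence and each $\lambda\in\Lambda$ we can then fix $z_n^\lambda\in C_n$ with $\limsup_nz_n^\lambda(\lambda)\le0$. Their linear parts form a bounded countable set $A_\lambda$.

**Lemma 1.** *If $\{C_n\}$ is regular and $\lambda_1,\dots,\lambda_k\in\Lambda$, then*
$$\limsup_{n\to\infty}\ \inf_{z\in C_n}\ \max_{j\le k}z(\lambda_j)\le0 .$$

**Proof.** Suppose not. Then for some $\varepsilon>0$ and infinitely many $n$, the convex set $\{(z(\lambda_j))_{j\le k}:z\in C_n\}$ misses the open orthant $(-\infty,\varepsilon)^k$. A separating functional has nonnegative coefficients, which we normalize to sum to one. This gives $\lambda^{(n)}\in\operatorname{co}\{\lambda_1,\dots,\lambda_k\}$ with $z(\lambda^{(n)})\ge\varepsilon$ for all $z\in C_n$.

Along a subsequence, $\lambda^{(n)}\to\lambda\in\Lambda$ in norm. Since $A_\lambda$ is bounded, $z_n^\lambda(\lambda)\ge\varepsilon-o(1)$ along this subsequence, a contradiction. ∎

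**Lemma 2.** *Let $\Lambda$ be γ-Lindelöf and $\{C_n\}$ regular. Then there are $z_n\in C_n$ with $\limsup_nz_n(\lambda)\le0$ for all $\lambda\in\Lambda$. If $\Lambda$ is norm-separable, one can take $z_n=s_n(C_n)$, where the selection rules $s_n$ depend only on $\Lambda$.*

**Proof.** Given a sequence $\{\lambda_j\}\subset\Lambda$, define rules $s_n$ on nonempty convex sets $C$ as follows. Take the largest $k\le n$ for which some $z\in C$ satisfies $\max_{j\le k}z(\lambda_j)<1/k$, and let $s_n(C)$ be such a $z$. If there is no such $k$, let $s_n(C)$ be any element of $C$.

For a regular sequence these largest $k$ tend to infinity, by Lemma 1. Hence $z_n=s_n(C_n)$ satisfies $\limsup_nz_n(\lambda_j)\le0$ for each $j$, and by (ii) its linear parts are bounded. If $\{\lambda_j\}$ is norm-dense in $\Lambda$, the inequality extends to all of $\Lambda$. This proves the second assertion.

In general, for each $m$ the γ-open sets
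$$\Big\{\lambda':\ \sup_{x\in A_\lambda}|\langle\lambda'-\lambda,x\rangle|<1/m\Big\},\qquad\lambda\in\Lambda,$$
cover $\Lambda$. Choose a countable subcover, with set of centres $\Lambda_m$. Let $Y$ be the closed linear span of the sets $A_\lambda$, $\lambda\in\bigcup_m\Lambda_m$. It is separable. Put $C_n'=C_n\cap(\mathbb R\times Y)$.

For any $\lambda'\in\Lambda$ and any $m$ there is $\lambda\in\Lambda_m$ with $\limsup_nz_n^\lambda(\lambda')\le1/m$, and $z_n^\lambda\in C_n'$. So $\{C_n'\}$ satisfies (i). It inherits (ii), and is therefore regular.

The seminorm $\lambda\mapsto\|\lambda|_Y\|$ is γ-continuous. By the Lindelöf property, $\Lambda$ contains a sequence $\{\lambda_j\}$ dense for this seminorm. Apply the corresponding rules $s_n$ to $C_n'$. The selected elements have bounded linear parts lying in $Y$, so the inequality again extends from $\{\lambda_j\}$ to $\Lambda$. ∎

**Proof of Theorem 1.** *Sufficiency.* Fix $\lambda$. Condition B.2 gives $\limsup V_n(\lambda)\le V(\lambda)$. Choose $u_n\in\Delta_n$ with
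$$I_n^\lambda(u_n)\le\max\{V_n(\lambda),V(\lambda)-1\}+1/n .$$
By (1) this sequence is moderate. Now B.1 gives $V(\lambda)\le\liminf I_n^\lambda(u_n)$, and hence $V(\lambda)\le\liminf V_n(\lambda)$.

*Necessity.* For a moderate sequence $\{u_n\}$, and for $u\in\Delta$, consider respectively the convex sets

$$C_n=\{(I(\mu)-I_n(u_n),\ G(\mu)-G_n(u_n)):\ \mu\in\widehat\Delta\}, \tag{4}$$

$$C_n=\{(I_n(\mu)-I(u),\ G_n(\mu)-G(u)):\ \mu\in\widehat\Delta_n\}. \tag{5}$$

The infimum of $z(\lambda)$ is at most $V(\lambda)-V_n(\lambda)$ on (4), and at most $V_n(\lambda)-V(\lambda)$ on (5). This gives (i), and (1) gives (ii). Lemma 2 now yields B.1 and B.2. In the separable case the element $s_n(C_n)$ selected from (4) depends only on $n$ and $u_n$. A mixture representing it defines $P_nu_n$. ∎

**Remark 1.** If the sets and all the functionals $I^\lambda,I_n^\lambda$ are convex, mixtures can be replaced by their barycentres. If $Z=\{0\}$, each mixture can be replaced by its best atom, and we recover conditions A.1–A.4 of [1] with $\Delta^{\pm\alpha}=\widetilde\Delta^\alpha=\Delta$. In general mixtures are unavoidable: take $\Delta=\{-1,1\}$, $\Delta_n=\{-1,0,1\}$, the functionals $\lambda u$ with $\lambda\in\mathbb R$, and $u_n=0$.

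**Remark 2.** Let $\Lambda$ be a linear subspace and the data approximating. By scaling $\lambda$, we see that (2) is equivalent to
$$\limsup\{I(\mu_n)-I_n(u_n)\}\le0,\qquad\langle\lambda,G(\mu_n)-G_n(u_n)\rangle\to0\quad(\lambda\in\Lambda),$$
and similarly for (3). Thus for linear perturbations of convex problems, B.2 provides the recovery sequences of weak or weak\* Γ-convergence.

The other half of Γ-convergence cannot replace B.1. In the Asplund space $c_0$ the segments $[0,e_1+\dots+e_n]$ converge to $\{0\}$, even in the sense of Mosco. Yet the minimum of $-e_1^*$ on each of them is $-1$.

We turn to Tikhonov regularization ([12]). Theorem 1 lets us dispense with hypotheses on the mappings and with compactness of the level sets of the stabilizer.

**Theorem 2.** *Let $\Delta,\Delta_n$ be nonempty convex subsets of an Asplund space $X$. Let $I,I_n\ge0$ and $\Omega,\Omega_n\ge\|\cdot\|^2$ be convex real functionals on them. Suppose that $I$ attains its minimum $I^*$, and let $\Omega^*$ be the infimum of $\Omega$ over the minimizers. Suppose also that*
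$$\inf_{\Delta_n}(I_n+\chi\Omega_n+p)\to\inf_\Delta(I+\chi\Omega+p)\quad\text{for all }\chi>0,\ p\in X^* .$$
*Then there are positive numbers $\chi_n^0\to0$ with the following property. If $\chi_n^0\le\chi_n\to0$, $\eta_n/\chi_n\to0$, and $v_n$ minimizes $I_n+\chi_n\Omega_n$ on $\Delta_n$ to within $\eta_n$, then there are $w_n\in\Delta$ such that*
$$v_n-w_n\to0\ \text{weakly},\qquad I(w_n)\to I^*,\qquad\limsup\Omega(w_n)\le\Omega^* .$$

**Proof.** Take $Z=X\times\mathbb R$, $G(u)=(u,\Omega(u))$, $G_n(u)=(u,\Omega_n(u))$ and $\Lambda=X^*\times(0,\infty)$. Then (1) holds. The set $\Lambda$ is weak\* σ-compact in the dual of an Asplund space, so it is γ-Lindelöf.

The finite concave functions $\varphi_n(\chi)=V_n(0,\chi)$ converge locally uniformly on $(0,\infty)$ to $\varphi(\chi)=V(0,\chi)$, and $I^*\le\varphi(\chi)\le I^*+\chi\Omega^*$. Let $\chi_n^0\to0$ so slowly that, for large $n$, $|\varphi_n-\varphi|\le(\chi_n^0)^2$ on $[(\chi_n^0)^2,1]$. For large $n$ we then have
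$$(\chi_n-\chi_n^2)\,\Omega_n(v_n)\le\varphi_n(\chi_n)+\eta_n-\varphi_n(\chi_n^2)\le\chi_n\Omega^*+2\chi_n^2+\eta_n ,$$
and also $I_n(v_n)\le\varphi_n(\chi_n)+\eta_n\le I^*+o(1)$. Thus $\limsup\Omega_n(v_n)\le\Omega^*$, and $\{v_n\}$ is moderate.

By B.1 and Remark 1 there are $w_n\in\Delta$ with
$$\limsup\{[I(w_n)-I_n(v_n)]+\chi[\Omega(w_n)-\Omega_n(v_n)]+\langle p,w_n-v_n\rangle\}\le0$$
for all $\chi>0$ and $p\in X^*$. Both square brackets are bounded below. Taking $p=0$ and letting $\chi\to0$ or $\chi\to\infty$ gives the assertions about $I$ and $\Omega$. Taking $\chi=1$ and scaling $p$ gives the weak convergence. ∎

It remains to examine how far the hypotheses on $\Lambda$ in Theorem 1 are needed.

**Definition 3.** A condition is *necessary for* $\Lambda$ if it holds for all data approximating on $\Lambda$. Data are *geometric* if $\Delta,\Delta_n$ are uniformly bounded closed convex subsets of $Z$, $I=I_n=0$, and $G,G_n$ are the inclusions.

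For geometric data we identify mixtures with their barycentres.

**Lemma 3.** *Let $S_n\subset Z$ be nonempty and uniformly bounded. Define geometric data by*
$$\Delta=\overline{\operatorname{co}}\bigcup_{m\ne n}\tfrac12(S_m+S_n),\qquad\Delta_n=\overline{\operatorname{co}}(\Delta\cup S_n).$$
*Then, for each $\lambda\in Z^*$, we have $V_n(\lambda)=V(\lambda)$ for all $n$ with at most one exception.*

**Proof.** We have $V_n(\lambda)=\min\{V(\lambda),\inf_{S_n}\lambda\}$. If $\lambda<V(\lambda)$ at a point of $S_m$ and at a point of $S_n$, $m\neq n$, then the same would hold at their midpoint, which lies in $\Delta$. ∎

**Theorem 3.** *For a nonempty convex weak\* σ-compact set $\Lambda\subset Z^*$ the following are equivalent:*

1) *$\Lambda$ is γ-Lindelöf;*
2) *B.1 and B.2 are necessary for $\Lambda$;*
3) *B.1 holds for all geometric data approximating on $\Lambda$.*

**Proof.** Only 3) ⇒ 1) remains. Suppose that 1) fails. By the theorem of [10] quoted above, there are a separable closed subspace $Y\subset Z$ and a weak\* compact subset of $\Lambda$ whose restriction $L\subset Y^*$ is not norm-separable. So $L$ contains an uncountable set $D$ with mutual distances at least some $\varepsilon>0$. The set $L$ is weak\* compact and metrizable. After deleting countably many points we may thus assume that every nonempty relatively weak\* open set $U\subset D$ is infinite.

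For such a $U$ and any finite-dimensional subspace $M\subset Y^*$, some $p\in U$ has $\operatorname{dist}(p,M)>\varepsilon/3$. Otherwise $M$ would contain an infinite bounded $\varepsilon/3$-separated set. This distance equals the norm of $p$ on the annihilator of $M$ in $Y$. Hence there is $x\in Y$ with

$$\|x\|\le3/\varepsilon,\qquad\langle p,x\rangle=1,\qquad\langle q,x\rangle=0\quad(q\in M). \tag{6}$$

Put $\delta=1/50$. By induction on length we attach to finite binary words $t$ nonempty relatively open sets $U_t\subset D$ and, for nonempty $t$, vectors $x_t$. Let $U_\emptyset=D$. At length $k$, first let each $U_s$ be the set attached to the predecessor of $s$. Then treat the words $t$ of length $k$ one at a time, as follows. Choose $q_s\in U_s$ for all other words $s$ of length $k$. Apply (6) to $U_t$ and the span of these $q_s$, obtaining $x_t$. Shrink $U_t$ to its part where $|\langle\cdot,x_t\rangle-1|<\delta$, and each other $U_s$ to its part where $|\langle\cdot,x_t\rangle|<\delta$. All these sets remain open and nonempty.

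For $\sigma\in\{0,1\}^{\mathbb N}$ choose $p_\sigma\in L$ in the intersection of the weak\* closures of the decreasing sets $U_{\sigma|k}$. Let $[t]$ be the set of sequences beginning with $t$, and $h_t$ its indicator. Then $|\langle p_\sigma,x_t\rangle-h_t(\sigma)|\le\delta$. Writing $it$ and $i\sigma$ for the result of prefixing the digit $i$, put $y_t=x_{0t}-x_{1t}$. We obtain

$$|\langle p_{i\sigma},y_t\rangle-(-1)^ih_t(\sigma)|\le2\delta,\qquad i=0,1. \tag{7}$$

Enumerate all words as $t_1,t_2,\dots$ and apply Lemma 3 to $S_n=\{y_{t_n}\}$. By 3), there are $w_n\in\Delta$ with $\limsup\langle\lambda,w_n-y_{t_n}\rangle\le0$ for all $\lambda\in\Lambda$. After a perturbation tending to zero in norm, each $w_n$ is a finite convex combination of vectors $(y_s+y_t)/2$, $s\ne t$. Let $f_n$ be the same combination of the continuous functions $(h_s+h_t)/2$. Each $p_{i\sigma}$ is the restriction of an element of $\Lambda$, so (7) for $i=0,1$ gives
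$$\limsup_n|f_n(\sigma)-h_{t_n}(\sigma)|\le4\delta\quad\text{for every }\sigma .$$
By Baire's theorem there are $N$ and a word $r$ such that $|f_n-h_{t_n}|\le5\delta$ on $[r]$ for all $n\ge N$. Extending $r$, we may assume that $r0=t_n$ with $n\ge N$.

Choose $\sigma_0\in[r00]$, $\sigma_1\in[r01]$, $\sigma_2\in[r1]$, and put
$$\ell(f)=f(\sigma_0)+f(\sigma_1)-2f(\sigma_2).$$
Then $\ell(h_{r0})=2$. For $s\ne r0$ we have $\ell(h_s)\le1$, because if $[s]$ contains both $\sigma_0$ and $\sigma_1$, it also contains $\sigma_2$. Therefore $\ell(f_n)\le3/2$, and
$$\tfrac12\le\ell(h_{t_n}-f_n)\le20\delta=\tfrac25 ,$$
a contradiction. ∎

For the class of all linear perturbations we can also separate the different forms of the criterion. Say that B.1 and B.2 hold *along subsequences* if, for each moderate $\{u_n\}$ (respectively each $u\in\Delta$), every infinite set of indices contains an infinite subset along which (2) (respectively (3)) can be achieved for all $\lambda$ at once. These weaker conditions are still sufficient: apply the earlier argument along indices realizing the upper or lower limit of $V_n(\lambda)$.

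**Theorem 4.** *Let $X$ be a Banach space, $Z=X$ and $\Lambda=X^*$.*

1) *B.1 and B.2 are necessary if and only if $X$ is an Asplund space.*
2) *B.1 and B.2 along subsequences are necessary if and only if $X$ contains no isomorphic copy of $\ell_1$.*
3) *Suppose that $X$ is separable or has an uncountable biorthogonal system. Then B.3 and B.2 are necessary if and only if $X^*$ is separable.*

**Proof.** 1) This is Theorem 3 combined with the theorem of [10], since $X^*|_Y=Y^*$.

2) Let $X$ contain no copy of $\ell_1$. In such a space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set. For separable spaces this is in [13, 14]. The general case follows from Kaplansky's theorem that the point lies in the weak closure of a countable subset.

For approximating data, let $C_n$ be (4) or (5). By (1) and the convergence $V_n(0)\to V(0)$, there are $K,n_0$ such that every $(\beta,x)\in C_n$ with $n\ge n_0$ and $\beta\le1$ satisfies $\beta\ge-K$ and $\|x\|\le K$. Given an infinite set $\mathcal N$ of indices, form the bounded set
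$$S=\{(\max\{\beta,0\},\,x,\,1/n):\ n\in\mathcal N,\ n\ge n_0,\ (\beta,x)\in C_n,\ \beta\le1\}\subset\mathbb R\times X\times\mathbb R .$$
Let $p_1,\dots,p_k\in X^*$, $R>0$ and $0<\varepsilon<1$. Lemma 1, applied to $0,\pm Rp_1,\dots,\pm Rp_k$, gives for all large $n$ a point $(\beta,x)\in C_n$ with $\beta<\varepsilon$ and $|\langle p_j,x\rangle|\le(1+K)/R$ for all $j$. Thus $0$ lies in the weak closure of $S$, and some sequence in $S$ is weakly null. Its indices $n$ tend to infinity. Passing to strictly increasing indices gives the required subsequence.

Conversely, let $\{e_n\}\subset X$ be equivalent to the unit vector basis of $\ell_1$, and apply Lemma 3 to $S_n=\{e_n\}$. The $n$-th coordinate is at most $1/2$ on $\Delta$, so $\inf_n\operatorname{dist}(e_n,\Delta)>0$. By Schur's theorem, no subsequence of $w_n-e_n$ with $w_n\in\Delta$ is weakly null.

3) If $X^*$ is separable, Theorem 1 applies. If $X$ is separable and $X^*$ is not, then B.1 already fails to be necessary, by Theorem 3.

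Now let $(e_\xi,p_\xi)_{\xi\in\Xi}$ be an uncountable biorthogonal system. We may assume that $\|e_\xi\|=1$ and $\Xi\subset\{0,1\}^{\mathbb N}$. Apply Lemma 3 to
$$S_n=\{0\}\cup\{e_\xi+e_\zeta:\ \xi,\zeta\in\Xi\text{ first differ in place }n\}.$$
If $y=e_\xi+e_\zeta\in S_n$, the functional $p_\xi+p_\zeta$ equals $2$ at $y$. It is at most $2$ on $S_n$ and at most $1$ on each $S_m$, $m\ne n$. Hence it is at most $3/2$ on $\Delta$.

Suppose that B.3 holds. Every sequence $u_n\in\Delta_n$ is moderate, so for each $\xi$ there is $N(\xi)$ with
$$\sup_{u\in\Delta_n}|\langle p_\xi,u-P_nu\rangle|<\tfrac14\qquad(n\ge N(\xi)).$$
Infinitely many $\xi$ share one value $N$. Two of them, $\xi$ and $\zeta$, agree in the first $N$ places, so $y=e_\xi+e_\zeta\in S_n$ for some $n>N$. Then $\langle p_\xi+p_\zeta,P_ny\rangle>3/2$, although $P_ny\in\Delta$. This is a contradiction. ∎

**Remark 3.** By 3), the distinction between B.1 and B.3 is real even in nonseparable Hilbert spaces. Under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system ([15]), and 3) then holds for all $X$. We have not removed the supplementary hypothesis in ZFC.

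Finally, consider the setting of [5, 6], where the problems are posed in $X^*$ and perturbed by elements of $X$. A *Markushevich basis* of $X$ is a biorthogonal system $(e_i,f_i)$ in which the $e_i$ span a dense subspace and the $f_i$ separate points. The *support* of $f\in X^*$ is $\{i:f(e_i)\ne0\}$. The space is *weakly Lindelöf determined* (WLD) if it has such a basis for which all supports are countable. This class strictly contains the weakly compactly generated spaces ([16]).

**Theorem 5.** *Let the Banach space $X$ have a Markushevich basis, and let $Z=X^*$, $\Lambda=X\subset X^{**}$. Then B.1 and B.2 are necessary if and only if $X$ is WLD.*

**Proof.** Let $X$ be WLD. By Theorem 1 it suffices to show that $X$ is γ-Lindelöf. This fact is known (cf. [9, 10]), and we include the argument.

Fix a basis with countable supports and a γ-open cover $\mathcal U$. For a countable subset $A$ of the unit ball of $X^*$ put $B_A(v,r)=\{x:\sup_{f\in A}|f(x-v)|<r\}$. For each finite rational combination $v$ of the $e_i$, fix $g_v\in X^*$ with $\|g_v\|\le1$ and $g_v(v)=\|v\|$. For each such $v$ and each rational $r>0$ for which some $B_A(v,r)$ lies in a member of $\mathcal U$, fix one such set $A_{v,r}$ and member $U_{v,r}$.

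A countable iteration gives a countable index set $J$ that contains the supports of $g_v$ and of all elements of the sets $A_{v,r}$, whenever $v$ involves only indices in $J$. Let $X_1,X_2$ be the closed spans of $\{e_i\}_{i\in J}$ and $\{e_i\}_{i\notin J}$. For such $v$ and for $w\in X_2$ we have $\|v+w\|\ge g_v(v+w)=\|v\|$. Hence $X=X_1\oplus X_2$.

Write any $x\in X$ as $y+w$ accordingly. Some $B_A(y,2r)$ with rational $r$ lies in a member of $\mathcal U$. Choose a rational combination $v$ of $\{e_i\}_{i\in J}$ with $\|v-y\|<r$. Then $B_A(v,r)\subset B_A(y,2r)$, so $A_{v,r}$ is defined. Its elements vanish at $w$, and therefore $x\in U_{v,r}$. Thus countably many $U_{v,r}$ cover $X$.

For the converse we adapt a standard argument on Markushevich bases (cf. [16]). Let $F\subset X^*$ be the subspace of countably supported functionals and $\Delta$ its unit ball. Take $f$ in the weak\* closure of $\Delta$ and put $\Delta_n=\overline{\operatorname{co}}(\Delta\cup\{f\})$. For these geometric data $V_n=V$ on $X$. By B.1 with $u_n=f$, the functional $f$ is the weak\* limit of a sequence from $\Delta$, so its support is countable. Hence $\Delta$ is weak\* closed, and by the Banach–Dieudonné theorem so is $F$. Since $F$ contains all the $f_i$, which separate points, $F=X^*$. ∎

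In particular, in the dual of any WLD space, pointwise convergence of the support functions of uniformly bounded convex sets $\Delta_n$ to that of a bounded convex set $\Delta$ makes every point of $\Delta$ a weak\* limit of points $u_n\in\Delta_n$. In [5] the space was assumed weakly compactly generated.

CITED LITERATURE

[1] B. M. Budak, E. M. Berkovich, On the approximation of extremal problems, DAN (1970).

[2] F. P. Vasil'ev, *Methods for Solving Extremal Problems*, Nauka (1981).

[3] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman (1984).

[4] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser (1993).

[5] S. Fitzpatrick, A. S. Lewis, Weak-star convergence of convex sets, J. Convex Anal., **13**, 711–719 (2006).

[6] R. Correa, P. Pérez-Aros, J. P. Santander, Duality for the Γ-convergence of convex functions, arXiv:2509.21863 (2025).

[7] L. Le Cam, Sufficiency and approximate sufficiency, Ann. Math. Statist., **35** (1964).

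[8] W. A. Veech, Short proof of Sobczyk's theorem, Proc. Amer. Math. Soc., **28** (1971).

[9] J. Orihuela, On weakly Lindelöf Banach spaces, in *Progress in Functional Analysis*, North-Holland (1992).

[10] B. Cascales, I. Namioka, J. Orihuela, The Lindelöf property in Banach spaces, Studia Math., **154**, 165–192 (2003).

[11] C. Stegall, The Radon–Nikodym property in conjugate Banach spaces, Trans. Amer. Math. Soc., **206** (1975).

[12] A. N. Tikhonov, Zhurn. vychislit. matem. i matem. fiz., **6**, No. 4 (1966).

[13] H. P. Rosenthal, Some recent discoveries in the isomorphic theory of Banach spaces, Bull. Amer. Math. Soc., **84** (1978).

[14] J. Bourgain, D. H. Fremlin, M. Talagrand, Pointwise compact sets of Baire-measurable functions, Amer. J. Math., **100** (1978).

[15] S. Todorcevic, Biorthogonal systems and quotient spaces via Baire category methods, Math. Ann., **335** (2006).

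[16] P. Hájek, V. Montesinos, J. Vanderwerff, V. Zizler, *Biorthogonal Systems in Banach Spaces*, Springer (2008).
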